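# Topology Learning of Linear Dynamical Systems from a Single Observed Node

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article studies a networked linear dynamical system in which one node is observed and all the others are latent. Each node is an autoregressive filter with unknown coefficients, driven by its parents and by unmeasured white noise. Directed loops, bi-directed edges and edges between latent nodes are permitted. It is shown that the scalar power spectral density (PSD) of the observed node generically determines the entire network, provided that every node has a path to the observed node and has enough memory. More precisely, the true network is the unique most parsimonious network with that PSD, up to relabeling and rescaling of the latent signals. This yields the number of nodes, the directed topology, the edge weights and the node dynamics. The memory required is about one lag per edge: for a graph with $n$ nodes and edge set $\mathcal E$, the least sufficient total order of the latent nodes lies between $|\mathcal E|$ and $|\mathcal E|+O(\sqrt{n|\mathcal E|})$. For bi-directed lattices with a common node order, the threshold is located within an additive constant. A consistent estimator of the topology from one finite time-series is also given.

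## I. Introduction

Power grids, buildings and neural populations are commonly modeled as networks of dynamically coupled agents. Such systems often cannot be perturbed, and few of their agents carry a sensor. Their influence structure must then be learned passively, with most nodes latent. A basic question is how few observed nodes suffice for exact reconstruction.

When all nodes are observed, Wiener filtering recovers the moral graph [2]. If the transfer functions entering each node share a phase, the spurious edges of that graph can be removed [3]. With latent nodes, trees can be learned [4], and a sparse plus low-rank decomposition of the inverse PSD yields the conditional dependencies among the observed nodes [5]. Veedu, Doddi and Salapaka [1], whose work is our starting point, combined this decomposition with the common phase property to obtain the exact undirected topology of loopy networks. Their latent nodes must be more than four hops apart, and each needs two observed neighbors. Thus at least two thirds of the nodes are observed.

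For state-space and autoregressive models, [6] and [7] identify the interactions among the observed nodes. Edges between latent nodes are recovered in [8], for an acyclic latent subnetwork no larger than the observed one, with uniqueness under tree assumptions. Hidden leaders in consensus networks are treated in [9]. Few sensors can suffice when the excitations are known together with the topology [10] or the node dynamics [11]. In general, very different networks can produce the same measurements [12], and local identifiability does not imply global identifiability [13].

In this article, only one node is observed. The excitations, the topology, the node dynamics and the number of nodes are all unknown. We keep the common phase structure of [1], [3], and assume in addition that the nodes have finite order and are driven by white noise. Some such restriction is unavoidable, since a single node with arbitrarily colored noise explains any scalar PSD. To our knowledge, no earlier result recovers a general linear network from these data.

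The main contributions are as follows.

- Every directed network whose nodes all reach the observed node is generically identifiable, if each node has order at least $9$ and at least three times its degree (Theorem 1, Corollary 1). This requirement does not grow with the size of the network.
- Identifiability fails if the total order of the latent nodes is smaller than the number of edges (Theorem 2). For every graph, this bound is attained up to a relative error that vanishes as the average degree grows (Theorem 3).
- For bi-directed lattices with a common order, the necessary and the sufficient orders differ by at most seven (Corollary 2 and the example after it).
- The topology can be estimated consistently from one scalar time-series (Theorem 4).

Two ideas are borrowed. Comparing generic models through their common image variety follows the approach to unlabeled rigidity in [14]. The chains in Section III are those of Kronecker's theory of matrix pencils [15]. The question itself is a linear, stochastic counterpart of Fefferman's reconstruction of a neural network from its output [16].

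*Organization of the article:* Section II defines the model. Section III studies the structure of the PSD. Section IV proves exact reconstruction, and Section V determines the memory it requires. Section VI treats finite time-series, and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* $z$ denotes the unit delay. For a rational function $f$, put $\bar f(z)=f(1/z)$, without conjugating coefficients, and $\langle f\rangle=f+\bar f$. Let
$$u=z+z^{-1},\qquad v=z-z^{-1},\qquad \Lambda_d=\operatorname{span}_{\mathbb C}\{z^{-1},1,\dots,z^{d-1}\}.$$
The roots of $f\in\Lambda_d$ are those of the polynomial $zf$. We write $f\propto g$ if $f$ is a nonzero constant multiple of $g$. The $i$-th unit row vector is $\mathbf 1_i$. A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Lebesgue almost every point is generic.

## II. Linear Dynamical Systems with One Observed Node

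A *network* is a system
$$x_i(t)=\sum_{l=1}^{d_i}a_{il}x_i(t-l)+\sum_{j\ne i}w_{ij}x_j(t-1)+\sigma_ie_i(t),\qquad 1\le i\le n. \tag{1}$$
The coefficients are real, $\sigma_i>0$, and the $e_i$ are mutually uncorrelated white noises of unit variance. The integer $d_i\ge1$ is the *order* of node $i$. Only node 1 is observed. Put
$$D_i=\frac{1-\sum_la_{il}z^l}{\sigma_iz}\in\Lambda_{d_i},\qquad B_{ij}=\frac{w_{ij}}{\sigma_i},\quad B_{ii}=0,\qquad M=D-B,$$
where $D=\operatorname{diag}(D_i)$. Then (1) reads $zMx=e$. Every network is assumed stable, that is, $\chi=\det(zM)$ has no zero in $|z|\le1$. With $T=\mathbf 1_1M^{-1}$, the PSD of the observed node is
$$\Phi=T\bar T^{\top}=\sum_jT_j\bar T_j. \tag{2}$$
Changing the sign of a row of $M$ only changes the sign of a noise. We also use (2) to define $\Phi$ for complex or unstable $(D,B)$.

**Remark 1.** The transfer function from $j$ to $i$ is $B_{ij}/D_i$. Those entering one node therefore share a phase up to sign, as in Assumption 4 of [1].

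### A. Graphical Representation

The graph $\mathcal G=(\mathcal V,\mathcal E)$ has an edge $j\to i$ when $w_{ij}\ne0$. It is *bi-directed* if the reverse of every edge is an edge. It is *rooted* if every node has a directed path to node 1. The *degree* of a node counts its incoming and its outgoing edges. A *structure* is a graph together with the orders of its nodes.

Number the nodes of a rooted graph so that every $i>1$ has an edge to a smaller node. Any such numbering may be used. Let $\pi(i)$ be the smallest child of $i$, and put $\pi(1)=0$. The edges $i\to\pi(i)$, $i>1$, are the *tree edges*. The *path of $i$* is $i,\pi(i),\dots,1$. The *level* of an edge is its larger endpoint, and $k_i$ is the number of edges of level $i$.

To a non-tree edge $j\to i$ associate the undirected *link* $\{\pi(j),i\}$ on the vertex set $\{0,\dots,n\}$. Insert the links in order of increasing level, breaking ties arbitrarily. An edge is a *phase edge* if its link joins two different components when inserted, and is *ordinary* otherwise. The links of the phase edges form a spanning forest of the graph of all links. Let $p_i$ and $q_i$ count the phase edges and the ordinary edges of level $i$.

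**Lemma 1.** *We have $k_i=1+p_i+q_i$ for $i>1$, $\sum_ik_i=|\mathcal E|$, and $\sum_ip_i\le n$. If $\mathcal G$ is bi-directed, then $p_i\le2$.*

*Proof:* There is one tree edge at each level $i>1$, and a forest on $n+1$ vertices has at most $n$ links. In a bi-directed graph, the edge $\pi(j)\to j$ links $j$ to $\pi(\pi(j))$. So before level $i$, each of $0,\dots,i-1$ is connected to $0$ or $1$. The links of level $i$ lie in $\{0,\dots,i\}$, which at that stage has at most three components. ∎

### B. Identifiability

Three ambiguities cannot be removed. First, the nodes with no path to node 1 can be deleted without affecting $\Phi$ or stability.

Second, the latent nodes can be relabeled and their signals multiplied by nonzero constants. Networks related in this way are *equivalent*. Up to relabeling, this means $M'=OMC$, where $O$ is a diagonal sign matrix and $C$ is a constant invertible diagonal matrix with $C_{11}=1$. Equivalent networks have the same directed graph and the same coefficients $a_{il}$, up to relabeling.

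Third, redundant nodes can be added. For example, a latent node without parents can be replaced by two copies, each with half the noise variance. Some form of parsimony is therefore required.

**Definition 1.** For an integer $r\ge1$, the *$r$-cost* of a network is $|\mathcal E|+\sum_i\max\{d_i,2r+1\}$. A network is *$r$-identifiable* if every network with the same PSD and no larger $r$-cost is equivalent to it.

The competing networks may have any number of nodes, any orders and any graph, and they need not be generic. The 1-cost counts edge weights and lag coefficients, charging each node for at least three lags.

Fix a rooted structure, and put
$$m=\sum_id_i,\qquad \kappa=m+|\mathcal E|,\qquad \mathcal D=\bigoplus_i\Lambda_{d_i}.$$
Elements of $\mathcal D$ are viewed as diagonal matrices. Rescaling the columns $2,\dots,n$ of $M$ gives the *normal form*, in which $B_{\pi(j)j}=1$ for $j>1$. Its parameter $\theta=(D,B)$ has $(m+n)+(|\mathcal E|-n+1)=\kappa+1$ coordinates. These coordinates and the original tree weights are related to $(a,w,\sigma)$ by a birational map over $\mathbb Q$. Hence a network with generic coefficients has a generic $\theta$.

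## III. Structure of the PSD

### A. Poles

The first lemma shows that every mode of a rooted network is visible at the observed node.

**Lemma 2.** *Fix a rooted structure with all $d_i\ge2$. In a neighborhood of any generic $\theta$, the polynomial $\chi$ has $m$ simple roots, and each is a pole of $\Phi$. For a stable network, these are all the finite poles of $\Phi$ in $|z|>1$.*

*Proof:* See Appendix A. ∎

### B. Tangent Spaces

The poles do not reveal which mode belongs to which node. We obtain that information from the tangent space to the set of PSDs of a structure. For a matrix $N$ of rational functions, define
$$\mathcal L(N)=\big\langle TNM^{-1}\bar T^\top\big\rangle .$$
A *tangent vector* is a matrix $\delta$ with diagonal in $\mathcal D$, constants at the positions of the non-tree edges, and zeros elsewhere. The derivative of $\Phi$ when $M$ moves in the direction $\delta$ is $-\mathcal L(\delta)$.

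Since $\bar u=u$, we have $\mathcal L(uN)=u\mathcal L(N)$. A variation of a node polynomial can be multiplied by $u$ several times and remain a tangent vector, whereas a variation of an edge weight cannot. The next proposition shows that this distinction survives the passage to the PSD.

**Assumption 1.** The graph is rooted, $d_i\ge\max\{9,2r+1\}$ for every $i$, and
$$d_i\ \ge\ k_i+2p_i+1+2\left\lceil\frac{q_i}{2r}\right\rceil\qquad\text{for } i>1. \tag{3}$$

**Proposition 1.** *Under Assumption 1, the following holds throughout a complex neighborhood of any generic $\theta$. Suppose that tangent vectors $\delta^{(0)},\dots,\delta^{(r)}$ form a chain, that is,*
$$\mathcal L(\delta^{(\ell+1)})=u\,\mathcal L(\delta^{(\ell)}),\qquad 0\le\ell<r. \tag{4}$$
*Then every $\delta^{(\ell)}$ is diagonal, and each $\delta^{(\ell+1)}_{ii}-u\delta^{(\ell)}_{ii}$ is a constant multiple of $vD_i$. Moreover, $\mathcal L$ is injective on tangent vectors.*

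*Proof:* See Appendix B. ∎

## IV. Exact Topology Reconstruction

Let $\theta=(D,B)$ be a generic network satisfying Assumption 1. Let $\theta'=(D',B')$ be a rooted network in normal form with the same PSD, with all orders $d'_j\ge2r+1$, and with $\kappa'\le\kappa$. Primes refer to this competitor. We show that the two are equivalent in three steps: (a) separate the nodes from the edges, (b) match the nodes, and (c) match the edges.

### A. Separation of Nodes from Edges

For $0\le\ell\le r$, let
$$\mathcal D'_\ell=\bigoplus_j\operatorname{span}\{z^{\ell-1},\dots,z^{d_j'-1-\ell}\}.$$
Each summand contains at least two consecutive powers of $z$. Therefore
$$\mathcal D'_0=\mathcal D',\qquad \mathcal D'_{\ell-1}=\mathcal D'_\ell+u\mathcal D'_\ell\quad(1\le\ell\le r). \tag{5}$$

**Proposition 2.** *We have $\kappa'=\kappa$ and $m'=m$, and $\theta'$ is generic. There is a holomorphic immersion $X\mapsto Y(X)$ from a neighborhood of $D'$ in $\mathcal D'$ to $\mathcal D$, with $Y(D')=D$, such that:*

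*(a) $(Y(X),B)$ and $(X,B')$ have the same PSD, and their polynomials $\chi$ are proportional.*

*(b) Each $Q_i(X)=Y_i(X)\overline{Y_i(X)}$ is a polynomial in the coefficients of $X$, and*
$$dQ_i(u\delta)=u\,dQ_i(\delta)\qquad\text{for all }\delta\in\mathcal D'_1. \tag{6}$$

*Proof:* See Appendix C. ∎

Thus any small change in the competitor's node dynamics can be imitated by changing only the node dynamics of the true network.

### B. Reconstruction of the Nodes

**Proposition 3.** *We have $n'=n$. After a relabeling of the competitor's nodes, $d'_i=d_i$ and $Y(X)=\alpha X$, where $\alpha$ is a constant, real, invertible diagonal matrix.*

*Proof:* See Appendix D. ∎

### C. Reconstruction of the Edges

Let $o$ be the label of the competitor's observed node after this relabeling.

**Proposition 4.** *We have $o=1$ and $D'-B'=O(D-B)C$, where $O$ is a diagonal sign matrix and $C$ is a constant invertible diagonal matrix with $C_{11}=1$.*

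*Proof:* See Appendix E. ∎

We can now state the main result.

**Theorem 1.** *Under Assumption 1, every generic network is $r$-identifiable from the PSD of node 1.*

*Proof:* The $r$-cost of the true network is $\kappa$. Take a network with the same PSD and $r$-cost at most $\kappa$. Delete its nodes that have no path to the observed node. Raise each remaining order to at least $2r+1$ by appending zero coefficients, and pass to the normal form. The result is a competitor with $\kappa'\le\kappa$, and the inequality is strict if a node was deleted. By Proposition 2, no node was deleted. Propositions 3 and 4 give the equivalence. ∎

**Corollary 1.** *A generic rooted network with $d_i\ge\max\{9,3k_i\}$ for all $i$ is 1-identifiable. In particular, it suffices that $d_i\ge\max\{9,3\deg(i)\}$.*

*Proof:* For $r=1$, the right side of (3) is at most $k_i+2p_i+q_i+2=2k_i+p_i+1\le3k_i$. ∎

**Remark 2.** Suppose that several nodes are observed, that every node has a path to at least one of them, and that $d_i\ge\max\{9,3\deg(i)\}$. Corollary 1 identifies the subnetwork formed by each observed node and its ancestors. The coefficients $a_{i1}$ are generically distinct, so they match the nodes of different subnetworks. Every edge lies in one of these subnetworks. Hence the auto-spectra of the observed nodes determine the whole directed topology.

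## V. Memory Required for Identifiability

The next theorem shows that the orders must grow with the number of edges.

**Theorem 2.** *Suppose that a rooted structure satisfies $\sum_{i>1}d_i<|\mathcal E|$. Then every generic network shares its PSD with a continuum of inequivalent networks of the same structure. In particular, it is not $r$-identifiable for any $r$.*

*Proof:* Put $m_h=\sum_{i>1}d_i$, and let $(A_1,\dots,A_n)$ be the first row of the adjugate of $zM$. Then $\Phi=\sum_jA_j\bar A_j/(\chi\bar\chi)$. Column $i$ of $zM$ has degree at most $d_i$, and each $A_j$ is, up to sign, a minor omitting column 1. So the numerator is a polynomial in $u$ of degree at most $m_h$. After normalizing $\chi(0)$ to one, $\Phi$ is determined by $m+m_h+1<\kappa+1$ rational functions of $\theta$. Their Jacobian has constant rank near a generic point, so the real level set through that point has positive dimension. An equivalence class contains only finitely many normal forms. ∎

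For a rooted graph $\mathcal G$, let $\mu(\mathcal G)$ be the least value of $\sum_{i>1}d_i$ over all choices of orders for which generic networks on $\mathcal G$ are $r$-identifiable for some $r$.

**Theorem 3.** *Every rooted directed graph with $n\ge2$ satisfies*
$$|\mathcal E|\ \le\ \mu(\mathcal G)\ \le\ |\mathcal E|+3\sqrt{n|\mathcal E|}+11n .$$

*Proof:* The lower bound is Theorem 2. For the upper bound, take $r=\lceil\sqrt{|\mathcal E|/n}\,\rceil$ and the smallest orders allowed by Assumption 1. These satisfy $d_i\le(1+1/r)k_i+2p_i+2r+7$. Sum over $i>1$, and apply Lemma 1 and Theorem 1. ∎

For bi-directed graphs, the loss is an additive constant even when all nodes have the same order.

**Corollary 2.** *A generic connected bi-directed network with $n\ge2$ and common order $d\ge\max_ik_i+7$ is $\lfloor(d-1)/2\rfloor$-identifiable. In particular, up to equivalence, it is the only network with its PSD that has at most $n$ nodes, orders at most $d$, and at most $|\mathcal E|$ edges.*

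*Proof:* Here $k_2=2$, so $d\ge9$. Also $p_i\le2$ and $q_i\le2r$, so the right side of (3) is at most $k_i+7$. ∎

**Example.** Consider the bi-directed lattice $\{1,\dots,L\}^\nu$ with $L>2\nu$, observed at any one node. Numbering the nodes by their distance from it gives $k_i\le2\nu$. Also $|\mathcal E|=2\nu(1-1/L)n>(2\nu-1)n$. So a common order $d\ge2\nu$ is necessary, and $d\ge2\nu+7$ is sufficient. One sensor identifies a generic planar grid of order 11, whatever its size.

**Remark 3.** Theorem 2 concerns the network together with its coefficients. It does not exclude recovery of the unweighted graph below the threshold.

## VI. Topology Learning from Finite Time-Series

Given $x_1(1),\dots,x_1(L)$, let $\widehat R(l)=L^{-1}\sum_{t=1}^{L-l}x_1(t)x_1(t+l)$ for $l\ge0$, an empty sum being zero. We compare sequences in the norm $\|R\|=\sum_{l\ge0}2^{-l}|R(l)|$.

**Algorithm 1** (Topology reconstruction from one time-series)

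1. List the rooted structures with all orders at least $2r+1$, by increasing cost.
2. Find the first one that contains a network whose observed autocovariance $R'$ satisfies $\|R'-\widehat R\|\le L^{-1/4}$.
3. Return its graph.

**Theorem 4.** *Consider a generic network with jointly Gaussian noises that satisfies Assumption 1. With probability tending to one as $L\to\infty$, Algorithm 1 returns its directed graph, up to relabeling of the latent nodes.*

*Proof:* See Appendix F. ∎

**Remark 4.** Algorithm 1 is an exhaustive search, and no efficiency is claimed for it. The required sample size depends on the network and may be very large when some nodes are far from the sensor.

## VII. Conclusions

It was shown that the PSD of one node generically determines a whole autoregressive network, including the loops and the edges among its latent nodes, once the nodes have enough memory. About one latent lag per edge is necessary and sufficient. The exact threshold at low orders, the gain from cross-spectra of several sensors, and efficient reconstruction algorithms remain open.

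## Appendix

Standard facts on generic points, dimension and constructible sets are used as in [17]. The *tree point* is the matrix $B$ with weight one on the tree edges and zero elsewhere. At the tree point,
$$T_j=T_{\pi(j)}/D_j,\qquad T_0:=1, \tag{7}$$
and $(M^{-1})_{jl}$ equals $T_l/T_{\pi(j)}$ if $j$ lies on the path of $l$, and zero otherwise.

### A. Proof of Lemma 2

The function $P=z^m\chi\bar\chi\Phi$ is a polynomial in $z$ and $\theta$ with rational coefficients. It suffices to find one $\theta$ at which $\chi$ has $m$ simple roots and none of them is a root of $P$. Indeed, the coefficient of $z^m$ in $\chi$, the discriminant of $\chi$, and its resultant with $P$ are then nonzero near every generic point.

Take the tree point, and choose $D$ so that the roots of the $D_i$ and their reciprocals are $2m$ distinct nonzero numbers. Then $\chi=\prod_izD_i$. Replace $D$ by $sD$. The residue of $\Phi$ at a root of $D_i$ is a polynomial in $s^{-2}$. Its lowest term comes from $T_i\bar T_i$ alone and is nonzero. So for large $s$, every root of $\chi$ is a pole of $\Phi$. Since it is a simple root of $z^m\chi\bar\chi$, it is not a root of $P$.

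For a stable network, $\bar T$ is analytic in $|z|\ge1$, which gives the last assertion. ∎

### B. Proof of Proposition 1

Injectivity of a linear map from a finite-dimensional space to tuples of rational functions is witnessed by a nonzero minor of its values at finitely many rational points. It is therefore preserved under small perturbations. Moreover, if the map depends rationally over $\mathbb Q$ on parameters and is injective for one value of them, then it is injective near every generic value.

**Step 1: Removing the phase symmetries.** Given constants $\Gamma_1,\dots,\Gamma_n$ and $\Gamma_0=0$, define
$$K_{ij}=v(\Gamma_i-\Gamma_{\pi(j)})M_{ij}.$$
Since $TM=\mathbf 1_1$, $\Gamma_{\pi(1)}=0$ and $\bar v=-v$, we have $\mathcal L(K)=\langle v\sum_i\Gamma_iT_i\bar T_i\rangle=0$. The matrix $K$ vanishes on the tree edges, and the numbers $\Gamma_i-\Gamma_{\pi(i)}$ can be prescribed freely.

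Given a chain (4), choose such a matrix $K^{(\ell)}$ so that
$$N^{(\ell)}=\delta^{(\ell+1)}-u\delta^{(\ell)}-K^{(\ell)}$$
has no $z^{-2}$ term on its diagonal. This is possible because each $vD_i$ has such a term. Then
$$\mathcal L(N^{(\ell)})=0,\qquad N^{(\ell)}_{ii}\in\Lambda_{d_i+1},\qquad 0\le\ell<r. \tag{8}$$
Off the diagonal, $N^{(\ell)}$ is supported on the non-tree edges. Its entry at $e=(j\to i)$ is
$$N_e^{(\ell)}=c_e^{(\ell+1)}-uc_e^{(\ell)}+vg_e^{(\ell)}, \tag{9}$$
where $c_e^{(\ell)}=\delta^{(\ell)}_{ij}$ and $g^{(\ell)}_e=B_e(\Gamma^{(\ell)}_i-\Gamma^{(\ell)}_{\pi(j)})$, with $B_e=B_{ij}$. For an ordinary edge $e$, summing along the forest path between the ends of its link gives
$$g_e^{(\ell)}=B_e\sum_f\pm\, g_f^{(\ell)}/B_f. \tag{10}$$
Here the phase edges $f$ and the signs depend only on $e$.

Regard (8)–(10) as a homogeneous linear system. Its unknowns are the $N_{ii}^{(\ell)}$, all the $c_e^{(\ell)}$, and the $g_f^{(\ell)}$ of the phase edges. We show that, for some parameter value, it has only the zero solution. The same then holds near every generic $\theta$, which gives the assertions on chains.

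Injectivity of $\mathcal L$ follows as well. If $\mathcal L(\delta)=0$, then $(0,\dots,0,\delta)$ is a chain. So $\delta$ is diagonal with $\delta_{ii}\in\mathbb CvD_i\cap\Lambda_{d_i}=\{0\}$.

**Step 2: Reduction to a weakly coupled tree.** Give the phase edges weight $\eta$ and the ordinary edges weight $\eta^2$, and let $\eta\to0$. The limit is the system at the tree point, with $g_e^{(\ell)}=0$ for every ordinary edge.

At the tree point, the $j$-th entry of $M^{-1}\bar T^\top$ is $\sum_lT_l\bar T_l/T_{\pi(j)}$, summed over the nodes $l$ whose path contains $j$. Replace $D$ by $sD$ and let $s\to\infty$. The dominant term is the one with $l=j$, namely $\bar T_j/D_j$. Each unknown now occurs in only one matrix position, so it can be rescaled by the power of $s$ belonging to that position. The limit system is
$$\sum_{i,j}\big\langle N^{(\ell)}_{ij}T_i\bar T_j/D_j\big\rangle=0,\qquad0\le\ell<r, \tag{11}$$
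with $T$ given by (7). It suffices to prove that (11) has only the zero solution for generic $D$.

**Step 3: Removing the last node.** We use descending induction on $a$. Suppose that all unknowns in rows or columns larger than $a$ vanish. Let $Z$ be the set of the $d_a$ roots of $D_a$. We omit the index $\ell$.

The only term of (11) that can have a double pole on $Z$ is $N_{aa}T_a\bar T_a/D_a$. Hence $N_{aa}$ vanishes on $Z$, so $N_{aa}=(\beta+\gamma z)D_a$ for constants $\beta,\gamma$. Its contribution to (11) is $(2\beta+\gamma u)T_a\bar T_a$. If $a=1$, this is the only term, and $\beta=\gamma=0$.

If $a>1$, multiply (11) by $D_a\bar D_a/T_{\pi(a)}$ and evaluate on $Z$. This gives
$$(2\beta+\gamma u)\bar T_{\pi(a)}
+\sum_{\substack{a\to b\\ \pi(a)<b<a}}\Big(\bar N_{ba}\bar T_b+N_{ba}T_b\frac{\bar T_{\pi(a)}}{T_{\pi(a)}}\Big)
+\sum_{\substack{b\to a\\ b<a}}N_{ab}\frac{\bar D_a\bar T_b}{D_b}=0\quad\text{on }Z. \tag{12}$$
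There is one term for each edge of level $a$, the first term being assigned to the tree edge. Because $\pi(a)$ is the smallest child of $a$, the term of an edge between $a$ and $b$ involves only $D_a$ and $D_1,\dots,D_b$.

We must show that (12), taken for all $\ell$, forces all its unknowns to vanish. Its minors are rational in the roots and the leading coefficient of $D_a$, and in the coefficients of the other $D_j$. So one example suffices. Fix $D_a$ with $d_a$ distinct nonzero roots and $Z\cap Z^{-1}=\emptyset$. Then $u$ is injective on $Z$.

**Step 4: A model system.** Call two edges *twins* if they are reverses of each other. Divide the $q_a$ ordinary edges of level $a$ into two classes of size at most $\lceil q_a/2\rceil$, separating twins. Subdivide the classes into groups of at most $r$ edges, using at most $2\lceil q_a/(2r)\rceil$ groups in all. Reserve pairwise disjoint subsets of $Z$ as follows.

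- The tree edge $e$ receives a set $Z_e$ of two points.
- Each phase edge $e$ receives a set $Z_e$ of three points.
- A group $e_1,\dots,e_h$ receives points $\lambda_0,\dots,\lambda_h$, and we put $Z_{e_j}=\{\lambda_{j-1},\lambda_j\}$.

This uses at most $2+3p_a+q_a+2\lceil q_a/(2r)\rceil$ points, which is at most $d_a$ by (3). Twins have disjoint sets $Z_e$.

The *model term* of an edge $e$ is the function on $Z$ that vanishes outside $Z_e$. On $Z_e$, it equals $2\beta+\gamma u$ for the tree edge, $\bar N_e$ for any other edge leaving $a$, and $N_e$ for an edge entering $a$. We claim that (12), with every term replaced by its model term, has only the zero solution.

The two points of the tree edge give $\beta=\gamma=0$. For a phase edge, $N_e\in\operatorname{span}\{z^{-1},1,z\}$ vanishes at three points, so $N_e=0$. Since $1,u,v$ are linearly independent, all the unknowns in (9) vanish.

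For a group, let $y^{(\ell)}(\lambda)$ be the sum of $c^{(\ell)}_{e_j}$ over those $j$ with $\lambda\in Z_{e_j}$. The equations say that $y^{(\ell+1)}=uy^{(\ell)}$ on $\{\lambda_0,\dots,\lambda_h\}$. By construction, $\sum_j(-1)^jy^{(\ell)}(\lambda_j)=0$. Hence
$$\sum_{j=0}^h(-1)^ju(\lambda_j)^\ell\,y^{(0)}(\lambda_j)=0,\qquad 0\le\ell\le r .$$
As $h\le r$, this Vandermonde system gives $y^{(0)}=0$, and so every $y^{(\ell)}=0$. Evaluating successively at $\lambda_0,\lambda_1,\dots$ shows that every $c_{e_j}^{(\ell)}=0$. This proves the claim.

**Step 5: Approximating the model system.** Let $\Sigma_b$ be the system in which the edges between $a$ and $1,\dots,b$ have their true terms from (12), and the other edges have their model terms. Apart from the fixed $D_a$, it depends only on $D_1,\dots,D_b$. By Step 4, $\Sigma_0$ has only the zero solution.

Suppose that $D_1,\dots,D_{b-1}$ have no zeros on $Z\cup Z^{-1}$, and that $\Sigma_{b-1}$ has only the zero solution. Let $Z'$ and $Z''$ be the sets assigned to $a\to b$ and $b\to a$, respectively, taken empty for an absent edge. They are disjoint and have at most three points each. For nonzero constants $s_\lambda$, put
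$$D_b=z^{-1}\prod_{\lambda\in Z'}(z-\lambda^{-1}-s_\lambda\varepsilon^3)\prod_{\lambda\in Z''}(z-\lambda-\varepsilon^2)(z-\lambda^{-1}-s_\lambda\varepsilon^2).$$
Then $D_b\in\Lambda_9\subseteq\Lambda_{d_b}$. As $\varepsilon\to0$, the pair $(D_b(\lambda),\bar D_b(\lambda))$ has exact orders $(1,\varepsilon^3)$ on $Z'$, $(\varepsilon^2,\varepsilon^2)$ on $Z''$, and $(1,1)$ on the rest of $Z$. By (7), the $s_\lambda$ can be chosen so that
$$\varepsilon^3\bar T_b\to1\ \text{ on }Z',\qquad \varepsilon^4\bar D_a\bar T_b/D_b\to1\ \text{ on }Z''.$$
Each of these two functions tends to zero on the rest of $Z$, and $\varepsilon^3T_b\to0$ on all of $Z$.

Thus $\varepsilon^3$ times the true term of $a\to b$, and $\varepsilon^4$ times the true term of $b\to a$, converge to their model terms. After rescaling the unknowns of these two edges, $\Sigma_b$ converges to $\Sigma_{b-1}$. For small $\varepsilon>0$, it therefore has only the zero solution, and $D_b$ has no zeros on $Z\cup Z^{-1}$. Since $\Sigma_{a-1}$ is (12), the proof is complete. ∎

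### C. Proof of Proposition 2

The PSDs of the two structures, and their directional derivatives in the parameters, are rational functions of $z$ of bounded degree. They are therefore determined by their values at sufficiently many fixed rational points, chosen away from the singularities of both networks. Let $F$ and $F'$ map the parameters to these values of the PSD. Both are rational maps over $\mathbb Q$, and $y:=F(\theta)=F'(\theta')$.

By Proposition 1, $dF$ has rank $\kappa+1$ at the generic point $\theta$. So $\mathbb Q(y)$ has transcendence degree $\kappa+1$. It is contained in $\mathbb Q(\theta')$, and $\theta'$ has $\kappa'+1\le\kappa+1$ coordinates. Hence $\kappa'=\kappa$, the point $\theta'$ is generic, and $dF'$ is injective there.

A polynomial over $\mathbb Q$ vanishes on the image of $F$ if and only if it vanishes at $y$, and the same holds for $F'$. So the two images have the same Zariski closure, of dimension $\kappa+1$. Its singular locus is a proper subvariety defined over $\mathbb Q$, and thus misses $y$. Consequently, $\psi=F^{-1}\circ F'$ is a well-defined biholomorphism between neighborhoods of $\theta'$ and $\theta$. It preserves the PSD. By local uniqueness, it maps real points to real points.

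Nearby real parameters are stable. Lemma 2 then gives $m'=m$ and $\chi\propto\chi'$ at corresponding real parameters. The proportionality extends to complex parameters by the identity theorem.

Let $\delta\in\mathcal D'_r$. The matrices $u^\ell\delta$, $0\le\ell\le r$, are tangent vectors of the competitor, and
$$\mathcal L\big(d\psi(u^\ell\delta)\big)=\mathcal L'(u^\ell\delta)=u^\ell\mathcal L'(\delta).$$
So the vectors $d\psi(u^\ell\delta)$ form a chain, and they are diagonal by Proposition 1. By (5), $d\psi$ maps $\mathcal D'$ into $\mathcal D$ at every nearby point. Therefore $\psi(X,B')=(Y(X),B)$ for an immersion $Y$. This proves (a).

Proposition 1 and (5) also give $dY_i(u\delta)-u\,dY_i(\delta)\in\mathbb CvY_i$ for $\delta\in\mathcal D_1'$. Since $dQ_i=\langle\bar Y_i\,dY_i\rangle$ and $\langle vY_i\bar Y_i\rangle=0$, equation (6) follows. Differentiating (6), and using the symmetry of higher derivatives, gives
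$$d^kQ_i(u\delta_1,\dots,u\delta_k)=u^k\,d^kQ_i(\delta_1,\dots,\delta_k),\qquad\delta_1,\dots,\delta_k\in\mathcal D_1'.$$
All values of $Q_i$ and of its derivatives are polynomials in $u$ of degree at most $d_i$. So for $k>d_i$, the form $d^kQ_i$ vanishes on $\mathcal D'_1$. By (5) and (6), it vanishes on $\mathcal D'$. Hence $Q_i$ is a polynomial. ∎

### D. Proof of Proposition 3

**Step 1: Extension to all $X$.** Let $\mathcal Y\subseteq\mathcal D'\times\mathcal D$ be the algebraic set of pairs $(X,Y)$ such that $Y_i\bar Y_i=Q_i(X)$ for all $i$, and the polynomials $\det z(Y-B)$ and $\det z(X-B')$ are linearly dependent.

By compactness of the unit sphere, $\|Y_i\bar Y_i\|$ lies between two positive multiples of $\|Y_i\|^2$. So the projection $\mathcal Y\to\mathcal D'$ is proper, and its image is closed. The image is also constructible and, by Proposition 2, contains an open set. It is therefore all of $\mathcal D'$.

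Below, $X$ is a generic point of $\mathcal D'$, some of whose entries are multiplied by $s\to\infty$. We choose partners $Y$ in $\mathcal Y$, and pass to a subsequence on which each $Y_i/\|Y_i\|$ has a limit $Y_i^\infty$.

**Step 2: No $Q_i$ is constant.** Let $I$ be the set of $i$ for which $Q_i$ does not depend on $X$. For $i\in I$, the equation $Y_i\bar Y_i=Q_i=D_i\bar D_i$ has finitely many solutions, and each has $d_i$ roots. Along $sX$, we may thus assume that $Y_i$ is fixed for $i\in I$, while $\|Y_i\|\to\infty$ for $i\notin I$. Normalizing the two determinants and taking limits gives
$$\det z(Y-B)_{II}\cdot\prod_{i\notin I}zY_i^\infty\ \propto\ \prod_jzX_j .$$
The first factor has degree $\sum_{i\in I}d_i$, and its roots lie in a finite set independent of $X$. Choosing $X$ to avoid these roots shows that $I=\emptyset$.

**Step 3: Matching the nodes.** Let $Q_i^*$ be the homogeneous part of $Q_i$ of highest degree in $X$. For $X$ outside a proper algebraic set, $Y_i^\infty\bar Y_i^\infty\propto Q_i^*(X)$. Step 2 then gives
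$$\prod_{i=1}^nQ_i^*(X)\ \propto\ \prod_{j=1}^{n'}X_j\bar X_j .$$
Cross-multiplying by the coefficients of $u^m$, which do not depend on $z$, turns this into an identity in the ring of polynomials in $z^{\pm1}$ and the coefficients of $X$. This ring has unique factorization. The linear forms $X_j$ and $\bar X_j$ are pairwise non-associate primes in it, and they divide no nonzero element independent of $z$.

So each $X_j$ divides some $Q_i^*$. Since $\bar Q_i^*=Q_i^*$, so does $\bar X_j$. Thus
$$Q_i^*=c_i\prod_{j\in J_i}X_j\bar X_j$$
for disjoint sets $J_i$ covering $\{1,\dots,n'\}$.

Now compare degrees in $u$. The factor $Q_i^*$ has degree at most $d_i$, and $\sum_id_i=\sum_jd'_j$. Hence $c_i$ does not depend on $u$, and $d_i=\sum_{j\in J_i}d'_j$. Every $J_i$ is therefore nonempty, so $n'\ge n$. The immersion in Proposition 2 gives $m+n'\le m+n$. Hence $n'=n$, and after relabeling, $J_i=\{i\}$ and $d_i'=d_i$.

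Both $Q_i^*$ and $X_i\bar X_i$ satisfy (6). Therefore $dc_i(u\delta)=u\,dc_i(\delta)$ for $\delta\in\mathcal D_1'$. Both derivatives are independent of $z$, so both vanish. By (5), $c_i$ is a nonzero constant.

**Step 4: The lower-order terms vanish.** Fix $i$, keep $X_i$ fixed, and multiply all the other $X_j$ by $s$. By Step 3, $Q_i$ becomes
$$sA\big((X_j)_{j\ne i}\big)+Q_i^0(X_i),$$
where $A$ is linear and $Q_i^0$ has quadratic part $c_iX_i\bar X_i$. For $X$ outside a proper algebraic set, $\|Y_i\|$ stays bounded away from zero, and $\|Y_j\|\to\infty$ for $j\ne i$.

In a determinant, every term other than the diagonal product omits at least two diagonal entries. So the diagonal products dominate both determinants, and $\prod_jY_j^\infty\propto\prod_jX_j$. For $j\neq i$, Step 3 gives $Y_j^\infty\bar Y_j^\infty\propto X_j\bar X_j$. Cancelling these factors yields $Y_i^\infty\bar Y_i^\infty\propto X_i\bar X_i$.

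If $A$ were not identically zero, this would make $X_i\bar X_i$ proportional to $A((X_j)_{j\ne i})$, which does not depend on $X_i$. That is impossible. So $A=0$ and $Q_i^0(X_i)\propto X_i\bar X_i$. As in Step 3, $X_i\bar X_i$ divides the quadratic polynomial $Q_i$. Therefore $Q_i=c_iX_i\bar X_i$.

**Step 5: Choice of the spectral factor.** Return to the local map $Y(X)$. For $s$ near 1, the continuous function $Y_i(sX)/s$ takes values in the finite set of solutions of $Y_i\bar Y_i=Q_i(X)$. Hence $Y(sX)=sY(X)$. The linear dependence of $\det z(sY(X)-B)$ and $\det z(sX-B')$ is a polynomial condition on $s$, so it holds for every $s$. Letting $s\to\infty$ gives $\prod_iY_i(X)\propto\prod_iX_i$.

Near the generic point $D'$, the roots of the $X_j$ and their reciprocals are all distinct. Each of the $d_i$ roots of $Y_i(X)$ is a simple zero of $X_i\bar X_i$ and a root of some $X_j$. It is therefore a root of $X_i$. So $Y_i(X)=\alpha_iX_i$ with $\alpha_i^2=c_i$. By continuity $\alpha_i$ is constant, and it is real because $D_i=\alpha_iD_i'$. ∎

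### E. Proof of Proposition 4

Put $B''=B'\alpha$, so that $X-B'=(\alpha X-B'')\alpha^{-1}$. For a diagonal matrix $U$ of indeterminates, define
$$\tau(U)=\mathbf 1_1(U-B)^{-1},\qquad \tau'(U)=\alpha_o\mathbf 1_o(U-B'')^{-1}.$$
Fix $z_0\notin\{0,\pm1\}$. As $X$ ranges over a neighborhood of $D'$, the pairs $(\alpha X(z_0),\alpha X(1/z_0))$ fill an open set. Propositions 2(a) and 3 therefore give the rational identity
$$\tau(U)\tau(W)^\top=\tau'(U)\tau'(W)^\top \tag{13}$$
in independent diagonal matrices $U$ and $W$.

Expand in the variables $\xi_i=1/U_{ii}$. Then $\tau_j$ is a sum over the walks from $j$ to 1. Each walk contributes the product of its edge weights and of the variables $\xi_i$ of the nodes it visits, with multiplicity.

Choose a shortest path from $j$ to 1, and let $\omega_j$ be its monomial. A walk to node 1 with this monomial visits $j$ and has the length of that path. It must therefore start at $j$ and visit the same nodes in order of decreasing distance to node 1. So $\omega_j$ has a nonzero coefficient in $\tau_j$ and occurs in no other $\tau_l$. It follows that $1,\tau_1,\dots,\tau_n$ are linearly independent. The same holds for $\tau'$, since the competitor is rooted at $o$.

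By (13) and this independence, $\tau'=\tau O$ for a constant matrix $O$ with $OO^\top=I$. Every monomial of $\tau'_l$ contains $\xi_l$. If $O_{jl}\ne0$, then $\omega_j$ occurs in $\tau'_l$, so either $l=j$ or $l$ is strictly closer to node 1 than $j$ is. Thus $O$ is triangular when the nodes are ordered by distance. A triangular orthogonal matrix is a diagonal sign matrix.

Finally, subtracting $\tau(U-B)O=\mathbf 1_1O$ from $\tau O(U-B'')=\alpha_o\mathbf 1_o$ gives
$$\tau\,(BO-OB'')=\alpha_o\mathbf 1_o-\mathbf 1_1O .$$
By linear independence, $B''=OBO$, $o=1$ and $\alpha_1=O_{11}$. Hence $D'-B'=O(D-B)C$ with $C=O\alpha^{-1}$ and $C_{11}=1$. ∎

### F. Proof of Theorem 4

A network of cost at most $\kappa$ has a state-space realization of dimension at most $\kappa$. Its observed autocovariance thus satisfies a linear recurrence of order at most $\kappa$, and two such sequences coincide if their first $2\kappa$ terms do. By the Lyapunov equation, these terms are rational functions over $\mathbb Q$ of the parameters.

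Let $R$ be the true autocovariance, and let $y\in\mathbb R^{2\kappa}$ list its first terms. By Proposition 1, the map from the parameters to these terms is injective near $\theta$. So $\mathbb Q(y)$ has transcendence degree $\kappa+1$.

Take a listed structure of cost at most $\kappa$ whose graph is not a relabeling of the true one. Let $\mathcal C\subset\mathbb R^{2\kappa}$ be the set of covariance vectors of its networks. By Theorem 1, $y\notin\mathcal C$. The set $\mathcal C$ is semialgebraic over $\mathbb Q$, of dimension at most $\kappa+1$. Every nonempty semialgebraic set satisfies $\dim(\operatorname{cl}\mathcal C\setminus\mathcal C)<\dim\mathcal C$ [18, Prop. 2.8.13]. The set $\operatorname{cl}\mathcal C\setminus\mathcal C$ is also defined over $\mathbb Q$, so its points have transcendence degree at most $\kappa$. Hence $y\notin\operatorname{cl}\mathcal C$.

There are finitely many such structures. So there is a $\rho>0$ such that all their autocovariances are at distance at least $\rho$ from $R$.

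Since $R$ decays exponentially, the Gaussian fourth-moment formula gives $\mathbb E|\widehat R(l)-R(l)|=O(L^{-1/2})$, uniformly in $l$. By Markov's inequality, $\|\widehat R-R\|\le L^{-1/4}$ with probability $1-O(L^{-1/4})$. On this event the true structure passes the test in Algorithm 1. Once $2L^{-1/4}<\rho$, no structure with a wrong graph and cost at most $\kappa$ passes it. ∎
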